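# Rank Adaptive Semi-supervised Learning and Minimax Rates for Weak Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Phenotyping algorithms for electronic health records (EHR) are trained on a few chart-reviewed labels, although a surrogate $S$ of the disease status $Y$ is recorded for every patient. The PASS estimator of Zhang, Liu, Neykov and Cai shrinks the logistic coefficients of $Y$ towards a multiple of the regression coefficients $\alpha^*$ of $S$. Its risk bound requires a minimum signal condition on $\alpha^*$, and departures from the prior inside the support of $\alpha^*$ enter at the slow rate $n^{-1/2}$. We propose an estimator that uses the whole ranking of the features by the surrogate. It satisfies an oracle inequality with no condition on $\alpha^*$, in which $s$ departures at ranks $r_1,\dots,r_s$ cost $\{s+\sum_i\log_+(r_i/s)\}/n$. This rate is minimax for every profile of ranks. In a Gaussian model we also determine the minimax rate of the full semi-supervised problem at every strength of the surrogate signal. When $\alpha^*$ is $q$-sparse and $s\asymp q$, the cost of one departure falls from $\log(p/q)/n$ to $1/n$ as the signal grows, and is of order $\sqrt{\log(p/q)}/n$ at the critical level.

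## 1 Introduction

Research based on EHR data needs the disease status of each patient, and this is rarely recorded reliably. Chart review supplies accurate labels for a small sample, while the number $p$ of candidate features is large. Surrogates such as counts of billing codes are available for the whole cohort. They have been used as noisy outcomes (Chakrabortty et al., 2017), to impute missing labels (Hou et al., 2023), and in multi-site regression (Liu et al., 2026).

The prior adaptive semi-supervised (PASS) estimator of Zhang et al. (2022) writes the coefficient of the features as $\beta=\rho\alpha^*+\delta$. It penalizes $\delta$ lightly on the estimated support $\mathcal A^*$ of $\alpha^*$ and heavily elsewhere. Their Theorem 1 has three limitations. It assumes a minimum signal strength for $\alpha^*$. It charges $\|\delta_{\mathcal A^*}\|_1\{\log|\mathcal A^*|/n\}^{1/2}$ for departures inside $\mathcal A^*$. It also needs a restricted eigenvalue condition for the collinear covariates $(X,X^\top\alpha^*,S,1)$, which constrains $\alpha^*$ as well as the design.

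Related results have appeared in transfer learning. Li et al. (2022) and Tian and Feng (2023) treat the case $\rho=1$. Lin et al. (2024) allow unknown $\rho$ in a linear model and obtain the rate $s\log p/n$ for $s$-sparse $\delta$, assuming that $X^\top\delta$ and $X^\top\alpha^*$ are uncorrelated. These bounds do not improve when the source indicates where the departures lie. Declèves et al. (2026) analyze a weighted LASSO with one weight inside a given pretrained support and another outside it.

In this paper, we replace the estimated support by the estimated ranking of the features. Theorem 1 gives an oracle inequality that removes the three limitations above and allows both regression models to be misspecified. Theorem 2 shows that its complexity term is optimal for every profile of ranks. Theorem 3 gives the minimax rate when the ranking must be learned from a surrogate whose signal may be too weak for support recovery. To our knowledge, these two minimax rates are new.

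The closest method is that of Stokell and Shah (2022), who fit the LASSO on initial segments of a prior ordering and validate the segment. A segment must reach the last relevant feature, whereas our bound charges each feature for its own rank. Banerjee et al. (2020) choose groupwise thresholds from side information in a normal means model. Our weights resemble those of SLOPE (Bellec et al., 2018), but are attached to the surrogate's ranking and increase along it. The first-stage term in Theorem 3 is the counterpart of a rate of Ndaoud (2019), whose threshold we use.

Section 2 describes the method, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Supplementary Materials at the end.

## 2 Methodology

### 2.1 Setup

Let $(Y_i,S_i,X_i)$, $i\le N$, be i.i.d., with $Y_i\in\{0,1\}$ and $X_i\in\mathbb R^p$. The label is observed for $i\le n$, where $n\ge2$. The remaining observations form the unlabeled data $\mathscr U$. Write $W=(1,S,X^\top)^\top$, $\vartheta=(\zeta,\gamma,\beta^\top)^\top$, $\pi(z)=e^z/(1+e^z)$ and $\ell(y,z)=-yz+\log(1+e^z)$.

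For a set $T$, the vector $v_T$ agrees with $v$ on $T$ and is zero elsewhere. We write $z_+=\max(z,0)$, $z_-=(-z)_+$ and $\log_+z=(\log z)_+$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

### 2.2 Model Assumptions

The target $\vartheta_0=(\zeta_0,\gamma_0,\beta_0^\top)^\top$ minimizes $\mathbb E\,\ell(Y,\vartheta^\top W)$. It is the true parameter when
$$\Pr(Y=1\mid W)=\pi(\vartheta_0^\top W),\tag{$\mathcal M_Y$}$$
but Theorem 1 does not need this model. Put $\Sigma=\mathbb E\,WW^\top$ and $\|u\|_\Sigma^2=u^\top\Sigma u$. For a constant $K\ge1$, we assume:

- **(A1)** $\|u^\top W\|_{\psi_2}\le K\|u\|_\Sigma$ for all $u$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.
- **(A2)** $\max_j\Sigma_{jj}\le K^2$ and $\lambda_{\min}(\Sigma)\ge K^{-2}$.
- **(A3)** $\|\vartheta_0\|_\Sigma\le K$.

No model for $S\mid X$ is imposed, and the largest eigenvalue of $\Sigma$ may grow with $p$.

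### 2.3 Rank Adaptive Semi-Supervised (RASS) Estimator

Let $\hat\alpha\in\mathbb R^p$ be any vector computed from $\mathscr U$, typically an estimate of the least squares coefficient $\alpha^*$ of $S$ on $X$. Let $r_j$ be the rank of $|\hat\alpha_j|$ in decreasing order, with ties broken by any rule based on $\mathscr U$. For an integer $m\ge1$, define
$$\|\delta\|_{(m)}=\sum_{j:\,r_j>m}\{\log(er_j/m)\}^{1/2}|\delta_j|.$$
Split the labeled data into parts of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Let $Q_1(\vartheta)$ and $Q_2(\vartheta)$ be the averages of $\ell(Y_i,\vartheta^\top W_i)$ over them. For $m=1,\dots,n$, set
$$\hat\vartheta_m\in\arg\min_\vartheta\Big\{Q_1(\vartheta)+\frac{\lambda}{\sqrt n}\min_{\rho}\|\beta-\rho\hat\alpha\|_{(m)}\Big\},\tag{1}$$
with $\hat\vartheta_m=0$ if the minimum is not attained. The RASS estimator is
$$\hat\vartheta=\hat\vartheta_{\hat m},\qquad \hat m\in\arg\min_{1\le m\le n}\{Q_2(\hat\vartheta_m)+m/n\}.\tag{2}$$

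The index $m$ has two roles. It sets the scale of the weights. It also leaves the $m$ leading features unpenalized, so that a few dominant entries of $\hat\alpha$ cannot distort the fitted $\rho$.

### 2.4 Computation Details

With $\delta=\beta-\rho\hat\alpha$, problem (1) is a weighted logistic LASSO in the covariates $(1,S,X^\top\hat\alpha,X^\top)$. At most $\min(n,p)$ distinct convex problems are solved. The multiplier $\lambda$ is a constant that does not depend on any sparsity level or on the confidence level.

## 3 Theoretical Properties

### 3.1 Notations

The excess risk is $\mathcal E(\vartheta)=\mathbb E\,\ell(Y,\vartheta^\top W)-\mathbb E\,\ell(Y,\vartheta_0^\top W)$. Lemma S1 gives a constant $\varpi=\varpi(K)>0$ such that
$$\varpi\min(y^2,y)\le\mathcal E(\vartheta)\le y^2/8,\qquad y=\|\vartheta-\vartheta_0\|_\Sigma.\tag{3}$$
For $\theta=(\delta,\rho,\gamma,\zeta)$, let $\vartheta_\theta$ have components $(\zeta,\gamma,\delta+\rho\hat\alpha)$. For $T\subseteq\{1,\dots,p\}$ and an integer $k\ge\max(|T|,1)$, define
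$$\Gamma(\delta,T,k)=\frac1n\Big\{k+\sum_{j\in T}\log_+\frac{r_j}{k}\Big\}+\frac{\|\delta_{T^c}\|_{(k)}}{\sqrt n}.$$
The *rank entropy* of $T$ is
$$H(T)=|T|+\sum_{j\in T}\log_+(r_j/|T|).$$

### 3.2 Main result

**Theorem 1.** *Assume (A1)–(A3). There is $C_0=C_0(K)$ such that, for each $\lambda\ge C_0$, the following holds with constants $C,c>0$ depending only on $K$ and $\lambda$. For $x\ge1$, put*
$$\hat\Xi(x)=\inf_{\theta,T,k}\big\{2\,\mathcal E(\vartheta_\theta)+C\,\Gamma(\delta,T,k)\big\}+\frac{Cx}{n}.$$
*If $\hat\Xi(x)\le c$, then conditionally on $\mathscr U$, with probability at least $1-4e^{-x}$,*
$$\begin{aligned}
&\text{Excess risk:}&\mathcal E(\hat\vartheta)&\le\hat\Xi(x),\\
&\text{Linear prediction error:}&\|\hat\vartheta-\vartheta_0\|_\Sigma^2&\le\hat\Xi(x)/\varpi,\\
&\text{Probability prediction error:}&\mathbb E_W\{\pi(\hat\vartheta^\top W)-\pi(\vartheta_0^\top W)\}^2&\le\hat\Xi(x)/(16\varpi).
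\end{aligned}$$

In particular, take any representation $\beta_0=\rho\alpha^*+\delta$, and choose $T=\operatorname{supp}(\delta)$ and $k=\max(|T|,1)$. By (3),
$$\hat\Xi(x)\lesssim\frac{H(\operatorname{supp}\delta)+x}{n}+\rho^2\,\mathbb E_X\{X^\top(\hat\alpha-\alpha^*)\}^2.\tag{4}$$
Here $\alpha^*$ may be dense, may have arbitrarily small entries, and may be arbitrarily correlated with $\delta$.

**Remark 1.** The bound is never of larger order than that of PASS. Fix the confidence level, and let $q=|\mathcal A^*|$, $\lambda_1^2\asymp\log(eq)/n$ and $\lambda_2^2\asymp\log(ep)/n$. The bound $\Xi$ of Zhang et al. (2022) is at least a constant multiple of the minimum of
$$\mathcal E(\vartheta)+n^{-1}+\lambda_2^2|T|+\lambda_1\|\delta_{\mathcal A^*}\|_1+\lambda_2\|\delta_{(\mathcal A^*\cup T)^c}\|_1+\lambda_1\Delta_\alpha|\rho|$$
over $\beta=\delta+\rho\alpha^*$ and $T$ disjoint from $\mathcal A^*$. Here $\Delta_\alpha$ represents the first-stage error. Suppose that their first stage succeeds, meaning $\operatorname{supp}(\hat\alpha)=\mathcal A^*$ and $\|\hat\alpha-\alpha^*\|_1\le\Delta_\alpha$. In Theorem 1, use the same $\vartheta$ and $T$, take $k=\max(|T|,1)$, and replace $\delta$ by $\delta+\rho(\alpha^*-\hat\alpha)$. Since $r_j\le q$ on $\mathcal A^*$, this gives $\hat\Xi\lesssim\Xi$.

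At a fixed confidence level, (A1) can be weakened to a condition on single coordinates, which covers bounded features.

**Proposition 1.** *Assume $(\mathcal M_Y)$, (A2), the margin inequality (3), and $\max_j\|W_j\|_{\psi_2}\le K$. For every $\epsilon\in(0,1)$, the conclusions of Theorem 1 with $x=1$ hold with probability at least $1-\epsilon$, after multiplying $\hat\Xi(1)$ by a constant. All constants, including $C_0$, may now depend also on $\varpi$ and $\epsilon$.*

### 3.3 Specific Cases

The first three cases are those considered by Zhang et al. (2022). We fix $x$, and in Cases 2 and 4 we take $N$ large enough that the last term of (4) is negligible.

**Case 1 (correct direction).** If $\beta_0=\rho\alpha^*$ with $\rho$ bounded, the risk is $O(1/n)$ once the first-stage prediction error is $O(1/n)$. For a first stage with error of order $q\log(ep/q)/N$, this needs $N\gtrsim nq\log(ep/q)$. The sufficient condition given for PASS is $N\gg nq^2\log p$.

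**Case 2 (correct support).** If $\delta$ has $s$ nonzero entries among the $q$ leading features, the risk is $O\{s\log(eq/s)/n\}$. When these entries have size $s^{-1/2}$, the corresponding PASS bound has order $(s\log q/n)^{1/2}$. The new bound is thus at most of the order of its square.

**Case 3 (useless surrogate).** Taking $\rho=0$ gives $O\{s\log(ep/s)/n\}$ with $s=\|\beta_0\|_0$, whatever $\hat\alpha$ is. The PASS bound is $O(s\log p/n)$.

**Case 4 (graded information).** Let $|\operatorname{supp}\delta|=s$, and let $L_s=\log(p/s)$ be large. Suppose that, for $1\le y\le L_s/2$, a fraction of order $1/y$ of the departures have rank above $se^y$. Then $H\asymp s\log L_s$. A bound with two levels, which charges $y$ below the rank $se^y$ and $L_s$ above it, gives at best $s\sqrt{L_s}$. A bound based on the last relevant rank gives $sL_s$.

### 3.4 Minimax Rates

We now consider the Gaussian model
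$$X\sim N(0,I_p),\qquad S=X^\top\alpha^*+\varepsilon,\qquad\varepsilon\sim N(0,1)\text{ independent of }X.\tag{$\mathcal G$}$$
We assume $(\mathcal M_Y)$ with $\beta_0=\rho\alpha^*+\delta$, where $|\zeta_0|$, $|\gamma_0|$, $|\rho|$, $\|\alpha^*\|_2$ and $\|\delta\|_2$ are at most one. For a class $\Theta$ of such parameters, let
$$\mathfrak M(\Theta)=\inf_{\tilde\vartheta}\sup_\Theta\mathbb E\,\mathcal E(\tilde\vartheta),$$
where the infimum is over all estimators based on the labeled and unlabeled data. The upper bounds below are attained by RASS with a universal $\lambda$, followed by projection onto the Euclidean ball of radius 3. The constants in $\asymp$ are universal.

**Theorem 2.** *Let $\alpha^*$ be known, and rank the features by $|\alpha^*_j|$. Let $T_0$ be a nonempty set with ranks $h_1<\dots<h_s$. Let $\Theta(T_0)$ be the class in which $\operatorname{supp}(\delta)\subseteq\{j_1,\dots,j_s\}$ for some features with $r_{j_i}\le h_i$ for all $i$. Then*
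$$\mathfrak M\{\Theta(T_0)\}\asymp\min\{1,H(T_0)/n\}.$$

Next let $\alpha^*$ be unknown. Fix integers $1\le q\le p$, $0\le s_1\le q$ and $0\le s_2\le p$, and reals $0\le\bar\rho\le1$ and $0<a\le1/(2\sqrt q)$. Let $\Theta_a$ be the class in which:

- $\alpha^*$ has at most $q$ nonzero entries, each of magnitude at least $a$;
- $|\rho|\le\bar\rho$;
- $\delta$ has at most $s_1$ nonzero entries in $\operatorname{supp}(\alpha^*)$ and at most $s_2$ outside it.

Put
$$L=\log(ep/q),\qquad t=a\sqrt N-\sqrt{2L},\qquad\kappa=\sqrt L\;\frac{1+t_-}{1+t_+}.$$

**Theorem 3.** *If $N\ge8(n+p)L$, then, with terms having $s_i=0$ read as zero,*
$$\begin{aligned}
\mathfrak M(\Theta_a)\asymp{}&\min\Big\{1,\frac{1+s_1\log(eq/s_1)+s_2\log(ep/s_2)}{n}\Big\}\\
&+\bar\Phi(t)\min\Big\{1,\frac{s_1\kappa}{n}\Big\}+\frac{\bar\rho^2q}{N}\{1+L\bar\Phi(t)\}.
\end{aligned}\tag{5}$$
*The rate is attained when the features are ranked by the least squares estimate $\check\alpha$ from $\mathscr U$, and*
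$$\hat\alpha_j=\check\alpha_j1\{\sqrt N|\check\alpha_j|>\mu\},\qquad\mu=(1+1/L)(2L+\log L)^{1/2}.$$
*This estimator does not use $a$, $s_1$, $s_2$ or $\bar\rho$.*

**Remark 2.** The first term of (5) is the rate with $\alpha^*$ known. The second is the price of an uncertain ranking, and the third is the price of an uncertain direction. For $s_1\asymp q$ and $n\ge s_1L$, each departure inside the support contributes $1/n$ times the following factor.

| Surrogate signal | Order of the factor |
|---|---|
| $t\le-1$ | $L-Na^2/2$ |
| $-1\le t\le1$ | $\sqrt L$ |
| $1\le t\le\sqrt{\log L}$ | $1+\sqrt L\,t^{-2}e^{-t^2/2}$ |
| $t\ge\sqrt{\log L}$ | $1$ |

In the Gaussian sequence model, exact support recovery needs a standardized signal of about $\sqrt{2\log p}+\sqrt{2\log q}$ (Butucea et al., 2018). For large $q$, the full saving in labels is therefore available well below that level. At $t=0$, a threshold at $\sqrt{2L}$ misses about half of the support, yet the ranking still reduces the factor from $L$ to $\sqrt L$.

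## 4 Discussion

The labels needed to correct a surrogate are governed by the ranks that the surrogate assigns to the corrections. A sequence of weighted LASSO fits attains this rate without recovering any support.

The results have some limits. Theorem 1 concerns a new estimator, and its constants are not explicit. Condition (A2) bounds the smallest eigenvalue of the design; it neither implies nor follows from the restricted eigenvalue condition of Zhang et al. (2022). The minimax rates are proved for model $(\mathcal G)$, and the first-stage threshold in Theorem 3 uses $q$. Several surrogates, and numerical performance on EHR data, remain to be studied.

## Supplementary Materials

In Sections S1 and S2 we condition on $\mathscr U$ and relabel the features so that $r_j=j$. Put
$$w_j=\{\log(ej/m)\}^{1/2}1\{j>m\},\qquad P_m(\vartheta)=\min_\rho\|\beta-\rho\hat\alpha\|_{(m)}.$$
The minimum is attained, and $P_m$ is a seminorm. For $u\in\mathbb R^{p+2}$, $u_\beta$ denotes its feature block and $u_j$ the entry of feature $j$. Vectors in $\mathbb R^p$ are embedded in $\mathbb R^{p+2}$ by adding zeros. The constants $C,c$ may change between occurrences.

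### S1 Auxiliary Lemmas

**Lemma S1.** *Under (A1) and (A3), inequality (3) holds.*

*Proof.* Let $f_0=\vartheta_0^\top W$ and $h=(\vartheta-\vartheta_0)^\top W$. The gradient of the risk vanishes at $\vartheta_0$, so $\mathcal E(\vartheta)=\mathbb E\,B(f_0,h)$, where
$$B(f_0,h)=h^2\int_0^1(1-z)\pi'(f_0+zh)\,dz.$$
The upper bound follows from $\pi'\le1/4$.

Let $0<y\le1$ and $E=\{|f_0|+|h|/y\le M\}$. By (A1), (A3) and the Cauchy–Schwarz and Chebyshev inequalities, $\mathbb E\,h^21_{E^c}\le Cy^2/M$. This is at most $y^2/2$ for a suitable $M=M(K)$. Hence $\mathcal E(\vartheta)\ge\pi'(M)y^2/4$. Convexity along the ray from $\vartheta_0$ gives the bound for $y>1$. ∎

The next lemma replaces any incoherence condition between $\hat\alpha$ and $\delta$. The choice of $m$ is a discrete form of Riesz's rising sun argument.

**Lemma S2.** *Let $k\ge\max(|T|,1)$. There is an integer $m\in[6k,12k]$ such that, with $D=\sum_{j\in T}w_j^2$, for all $\theta$ and $u$,*
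$$P_m(\vartheta_\theta+u)-P_m(\vartheta_\theta)\ge\tfrac12P_m(u)-3\sqrt D\,\|u\|_2-2\|\delta_{T^c}\|_{(m)}.$$

*Proof.* Let $m$ maximize $6|T\cap[1,l]|-l$ over integers $l\ge6k$. Comparison with $l=6k$ gives $m\le12k$. List $T'=T\cap(m,p]$ as $j_1<j_2<\cdots$. Comparison with $l=j_i$ gives $j_i-m\ge6i$.

We can therefore assign to $j_1,j_2,\dots$ in turn the six largest integers in $(m,j_i]$ that have not yet been assigned. This produces disjoint sets $J_j$, $j\in T'$. Each $l\in J_{j_i}$ exceeds both $m$ and $j_i-6i\ge j_i-m$. Thus $l\le j<2l$ for $l\in J_j$. It follows that $|\hat\alpha_j|\le|\hat\alpha_l|$ and $w_j^2\le w_l^2+\log2\le(3w_l/2)^2$.

Let $\rho+\eta$ attain the minimum in $P_m(\vartheta_\theta+u)$, and put $v=u_\beta-\eta\hat\alpha$. For $j\in T'$,
$$|v_j|\le|u_j|+|\eta\hat\alpha_j|\le|u_j|+\frac16\sum_{l\in J_j}(|u_l|+|v_l|).$$
Multiply by $w_j$ and sum over $j\in T'$. The Cauchy–Schwarz inequality and disjointness give
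$$\|v_T\|_{(m)}\le(1+6^{-1/2})\sqrt D\,\|u\|_2+\tfrac14\|v\|_{(m)}.$$
Finally,
$$P_m(\vartheta_\theta+u)-P_m(\vartheta_\theta)\ge\|\delta+v\|_{(m)}-\|\delta\|_{(m)}\ge\|v\|_{(m)}-2\|v_T\|_{(m)}-2\|\delta_{T^c}\|_{(m)},$$
and $\|v\|_{(m)}\ge P_m(u)$. ∎

**Lemma S3.** *Assume (A2). Let $g$ satisfy $\mathbb E\,gg^\top=\Sigma$ and $\Pr(|g_j|>z)\le2e^{-z^2/K_1^2}$ for all $j$ and $z>0$. For $U=\{u:\|u\|_\Sigma\le R,\ P_m(u)\le M\}$,*
$$\mathbb E\sup_{u\in U}g^\top u\le C(K,K_1)(\sqrt m\,R+M).$$

*Proof.* Let $O$ be the set of features $j>2m$, and let $I$ contain the other coordinates, so that $|I|\le2m+2$. For $u\in U$ we have $\|u\|_2\le KR$. This settles the case $O=\emptyset$. Otherwise choose $\eta$ such that $v=u_\beta-\eta\hat\alpha$ has $\|v\|_{(m)}\le M$. Then
$$u=u_I+\eta\hat\alpha_O+v_O,\qquad\sum_{j>m}|v_j|\le M.$$

Remove from $(m,p]$ the $m$ indices with largest $|v_j|$, and call the remaining set $O'$. Then $\|v_{O'}\|_2\le M/\sqrt m$. Since $|\hat\alpha_j|$ is nonincreasing,
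$$\|\eta\hat\alpha_O\|_2\le\|\eta\hat\alpha_{O'}\|_2\le KR+M/\sqrt m.$$
Hence $\|v_O\|_2\le2KR+M/\sqrt m$. The triangle inequality also gives
$$\|\eta\hat\alpha_O\|_\Sigma\le R+K\|u_I\|_1+K\|v_O\|_1\le C(\sqrt m\,R+M).$$

We now soft-threshold the noise, as in the Gaussian width calculations of Chandrasekaran et al. (2012). Set $b_j=(|g_j|-\sqrt2K_1w_j)_+$ for $j\in O$. Integrating the tail bound gives
$$\mathbb E\,b_j^2\le2K_1^2e^{-2w_j^2}\le2K_1^2(m/j)^2,$$
so $\mathbb E\|b\|_2^2\le K_1^2m$. Moreover,
$$g^\top u\le\|g_I\|_2\|u\|_2+\frac{|g^\top\hat\alpha_O|}{\|\hat\alpha_O\|_\Sigma}\|\eta\hat\alpha_O\|_\Sigma+\sqrt2K_1M+\|b\|_2\|v_O\|_2,$$
where the second term is omitted if $\hat\alpha_O=0$. Take the supremum and then the expectation, using $\mathbb E\|g_I\|_2^2\le K^2(2m+2)$ and $\mathbb E(g^\top\hat\alpha_O)^2=\|\hat\alpha_O\|_\Sigma^2$. ∎

### S2 Proofs of Theorem 1 and Proposition 1

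**Proof of Theorem 1.** Fix $\theta,T,k$, and write $\vartheta=\vartheta_\theta$ and $\Gamma=\Gamma(\delta,T,k)$. We show that, if $\mathcal E(\vartheta)+\Gamma+x/n$ is below a small constant, then with probability at least $1-4e^{-x}$,
$$\mathcal E(\hat\vartheta)\le2\mathcal E(\vartheta)+C(\Gamma+x/n).\tag{6}$$
Applying this to a triple within $1/n$ of the infimum, and enlarging $C$, gives the first assertion. The other two follow from (3) and $\pi'\le1/4$.

*Step 1: one candidate is accurate.* We use convex localization, as in Chinot et al. (2020). Take $m$ and $D$ from Lemma S2; smallness of $\Gamma$ ensures $m\le n$. Put
$$\lambda_n=\lambda/\sqrt n,\qquad d=(m+D+x)/n,\qquad d'=2\lambda_n\|\delta_{T^c}\|_{(m)}.$$
Since $k\le m\le12k$, we have $d+d'\le C(\Gamma+x/n)$.

Let $\nu(u)$ be $Q_1(\vartheta+u)-Q_1(\vartheta)$ minus its expectation. The loss is 1-Lipschitz, so (A1) gives $\|\nu(u)-\nu(u')\|_{\psi_2}\le Cn^{-1/2}\|u-u'\|_\Sigma$. We use the generic chaining tail bound together with the majorizing measure theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). For a process with these increments and $\nu(0)=0$, and a set $U\ni0$, they give
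$$\sup_U|\nu|\le Cn^{-1/2}\Big\{\mathbb E\sup_Ug^\top u+\sqrt x\,\sup_U\|u\|_\Sigma\Big\},\qquad g\sim N(0,\Sigma),$$
with probability at least $1-2e^{-x}$. For the set $U$ of Lemma S3, this becomes
$$\sup_U|\nu|\le C_1n^{-1/2}(\sqrt{m+x}\,R+M),\qquad C_1=C_1(K).\tag{7}$$

Choose $C_0=64C_1$ and $C_2=32(C_1+3K\lambda)^2/\varpi$, and set
$$R^2=8\{\mathcal E(\vartheta)+d'+C_2d\}/\varpi,\qquad M=\varpi R^2/(2\lambda_n).$$
By smallness, $R\le1$. These choices give
$$C_1M/\sqrt n\le\varpi R^2/128,\qquad(C_1+3K\lambda)\sqrt d\,R\le\varpi R^2/128+C_2d.$$
Let $F(u)$ be the objective of (1) at $\vartheta+u$ minus its value at $\vartheta$. Lemma S2 and (7) yield, for all $u\in U$,
$$F(u)\ge\mathcal E(\vartheta+u)+\tfrac12\lambda_nP_m(u)-\tfrac9{64}\varpi R^2.\tag{8}$$

By (3) and $\mathcal E(\vartheta)\le\varpi R^2/8$, we have $\|\vartheta-\vartheta_0\|_\Sigma\le R/2$. On the boundary of $U$, either $P_m(u)=M$, or $\|u\|_\Sigma=R$ and hence $\mathcal E(\vartheta+u)\ge\varpi R^2/4$. In both cases (8) gives $F(u)\ge(\frac14-\frac9{64})\varpi R^2>0$.

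The function $F$ is convex, $F(0)=0$, and $U$ is a compact convex neighborhood of zero. Thus $F$ attains its minimum, and every minimizer lies in $U$. Applying (8) at a minimizer gives
$$\mathcal E(\hat\vartheta_m)\le\tfrac98\mathcal E(\vartheta)+C(\Gamma+x/n).\tag{9}$$

*Step 2: validation.* Condition on the first part of the labeled data. Put $x_l=x+2\log(l+1)$ and $y_l=\|\hat\vartheta_l-\vartheta_0\|_\Sigma$. By the sub-Gaussian Hoeffding inequality and a union bound, with probability at least $1-2e^{-x}$, for all $l\le n$,
$$|Q_2(\hat\vartheta_l)-Q_2(\vartheta_0)-\mathcal E(\hat\vartheta_l)|\le Cy_l\sqrt{x_l/n}\le\tfrac14\mathcal E(\hat\vartheta_l)+C'x_l/n.$$
The last step uses (3). For $y_l\le1$ it is Young's inequality. For $y_l>1$ it holds because $\max_lx_l/n$ is small when $x/n$ is small.

The definition of $\hat m$ now gives
$$\tfrac34\mathcal E(\hat\vartheta)+\frac{\hat m-C'x_{\hat m}}n\le\tfrac54\mathcal E(\hat\vartheta_m)+\frac{m+C'x_m}n.$$
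Since $2C'\log(l+1)\le l+C$ for all $l$, we obtain $\mathcal E(\hat\vartheta)\le\frac53\mathcal E(\hat\vartheta_m)+C(m+x)/n$. Together with (9), this proves (6). ∎

**Proof of Proposition 1.** Let $n_1=\lceil n/2\rceil$, let $\sigma_i$ be independent random signs, and put $g=n_1^{-1/2}\sum_i\sigma_iW_i$, summing over the first part of the labeled data. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\sup_U|\nu|\le Cn^{-1/2}\,\mathbb E\sup_Ug^\top u.$$
Lemma S3 applies to $g$. Markov's inequality then gives (7) with probability $1-\epsilon/3$, with $C_1$ depending on $\epsilon$. Hence (9) holds as before.

For validation we follow Barron and Cover (1991). Let $\mathcal D(\vartheta)=\mathbb E\{\pi(\vartheta^\top W)-\pi(f_0)\}^2$. The Hellinger affinity of two Bernoulli laws with means $p_1,p_2$ is at most $1-(p_1-p_2)^2/2$. So $(\mathcal M_Y)$ implies
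$$\mathbb E\exp[-\{\ell(Y,\vartheta^\top W)-\ell(Y,f_0)\}/2]\le e^{-\mathcal D(\vartheta)/2}.$$
A Chernoff bound and a union bound show that, with probability $1-\epsilon/3$, for all $l$,
$$\mathcal D(\hat\vartheta_l)\le Q_2(\hat\vartheta_l)-Q_2(\vartheta_0)+(l+C)/n.$$
The right side is smallest at $l=\hat m$. At $l=m$ it is at most $C\hat\Xi(1)$ with probability $1-\epsilon/3$, by (9), (3) and Chebyshev's inequality. Thus $\mathcal D(\hat\vartheta)\le C\hat\Xi(1)$.

By (3), it remains to show that $\mathcal D(\vartheta_0+yu)\ge c\min(y,1)^2$ when $\|u\|_\Sigma=1$ and $y>0$. Let $h=u^\top W$ and $E=\{|h|\le2/\varpi\}$. Since $B(f_0,h)\le|h|$ and $\mathbb E\,B(f_0,h)\ge\varpi$, we have $\mathbb E\,B(f_0,h)1_E\ge\varpi/2$. Because $|(\log\pi')'|\le1$, on $E$ we have
$$B(f_0,h)\le C\pi'(f_0)h^2,\qquad|\pi(f_0+yh)-\pi(f_0)|\ge c\min(y,1)\pi'(f_0)|h|.$$
The first inequality and Cauchy–Schwarz give $\mathbb E\,\pi'(f_0)^2h^21_E\ge c$. The second then gives the claim. ∎

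### S3 Proof of Theorem 2

**Two reductions.** In model $(\mathcal G)$,
$$\|u\|_\Sigma^2=u_\zeta^2+u_\gamma^2+\|u_\beta+u_\gamma\alpha^*\|_2^2\in\big[\|u\|_2^2/3,\ 3\|u\|_2^2\big],$$
and $\|\vartheta_0\|_2\le3$. Thus (A1)–(A3) hold with a universal $K$. Let $\Pi$ be the projection onto the ball of radius 3. By (3),
$$\mathcal E(\Pi\vartheta)\lesssim\|\Pi\vartheta-\vartheta_0\|_2^2\lesssim\min(1,\|\vartheta-\vartheta_0\|_\Sigma^2)\lesssim\mathcal E(\vartheta).$$
It therefore suffices to prove lower bounds for squared Euclidean loss.

Also, for every $x\ge1$, we have $\mathcal E(\Pi\hat\vartheta)\le C\hat\Xi(x)$ with conditional probability at least $1-4e^{-x}$. This follows from Theorem 1 if $\hat\Xi(x)\le c$, and from boundedness otherwise. Integrating over $x$ gives
$$\mathbb E\{\mathcal E(\Pi\hat\vartheta)\mid\mathscr U\}\le C\min\{1,\hat\Xi(1)\}.\tag{10}$$

**Lemma S4.** *In model $(\mathcal G)$, let $\zeta_0=\gamma_0=0$. Fix vectors $\alpha^\circ,\beta^\circ$ and numbers $a,A\ge0$, and put $\tau=a\sqrt N$. Let $\mathbb P_0$ be the law of the data when $(\alpha^*,\beta_0)=(\alpha^\circ,\beta^\circ)$. Let $\mathbb P_j$ be the law when $(\alpha^*,\beta_0)=(\alpha^\circ+ae_j,\beta^\circ+Ae_j)$. Let $\tilde\beta$ be any estimator.*

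*(i) If $\tau^2/2+nA^2/8\le1/2$, the mean squared error of $\tilde\beta_j$, averaged over $\mathbb P_0$ and $\mathbb P_j$, is at least $A^2/16$.*

*(ii) For a set $\mathcal B$ of $b$ features and any $\xi\ge0$,*
$$\frac1b\sum_{j\in\mathcal B}\mathbb E_j\|(\tilde\beta-\beta_0)_{\mathcal B}\|_2^2\ge\frac{A^2}2\Big\{\frac14\Phi\Big(\frac\xi\tau-\frac\tau2\Big)-\frac{e^{\xi+nA^2/2+4}}b\Big\},$$
*where the value of $\Phi$ is read as one if $\tau=0$.*

*Proof.* Under $\mathbb P_j$,
$$\log\frac{d\mathbb P_j}{d\mathbb P_0}=\frac{\tilde\tau^2}2+\tilde\tau Z+\Lambda,\qquad\tilde\tau^2=a^2\sum_{i\le N}X_{ij}^2.$$
Here $\Lambda$ is the log-likelihood ratio of the labels, and $\mathbb E_j\Lambda\le nA^2/8$. The variable $Z$ is standard normal. Since $\gamma_0=0$, it is independent of the features and labels.

For (i), the Kullback–Leibler divergence is at most $1/2$, so the total variation distance is at most $1/2$. Le Cam's two-point bound gives the claim.

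For (ii), let $\hat J$ maximize $\tilde\beta_j-\beta_j^\circ$ over $\mathcal B$. Under $\mathbb P_j$, the loss is at least $A^2/2$ on $\{\hat J\ne j\}$. Put $z=nA^2/2+4$. We have $\mathbb E_j\Lambda_-\le\mathbb E_je^{-\Lambda}=1$, so Markov's inequality gives $\mathbb P_j(\Lambda>z)\le1/4$. Also $\mathbb P_j(\tilde\tau\le\tau)\ge1/2$, because the median of $\chi^2_N$ is below $N$.

The function $\Phi(\xi/\tilde\tau-\tilde\tau/2)$ decreases in $\tilde\tau$. The event $E_j=\{d\mathbb P_j/d\mathbb P_0\le e^{\xi+z}\}$ therefore has $\mathbb P_j$-probability at least $\Phi(\xi/\tau-\tau/2)/4$. Finally,
$$\mathbb P_j(\hat J\ne j)\ge\mathbb P_j(E_j)-e^{\xi+z}\,\mathbb P_0(\hat J=j).$$
Average over $j\in\mathcal B$. ∎

We apply the lemma with independent priors on disjoint blocks. Conditioning on all other blocks shows that the Bayes risk is at least the sum of the bounds for the individual blocks.

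**Proof of Theorem 2.** For the upper bound, use (10) with $\hat\alpha=\alpha^*$, $T=\operatorname{supp}(\delta)$ and $k=s$.

For the lower bound, take $\rho=0$ and label the features by rank. The blocks
$$\mathcal B_i=\{j\le h_i:j\equiv i\pmod s\},\qquad i=1,\dots,s,$$
are disjoint. Their sizes satisfy $b_i\ge\max(1,\lfloor h_i/s\rfloor)\ge h_i/(2s)$. Hence $H':=\sum_i\log(eb_i)\ge H(T_0)/2$.

Put $\eta=\min(1,n/H')$ and $A_i^2=\eta\log(eb_i)/n$, so that $\sum_iA_i^2=\min(1,H'/n)$.

- If $b_i\ge64e^9$, place a coefficient $A_i$ at a uniform position in $\mathcal B_i$. Lemma S4(ii), with $a=\xi=0$, gives risk at least $A_i^2/16$.
- Otherwise, let one coefficient in $\mathcal B_i$ equal $0$ or $(\eta/n)^{1/2}$ with equal probability. Lemma S4(i) gives risk at least $cA_i^2$.

This prior is supported on $\Theta(T_0)$. Summing over the blocks proves the result. ∎

### S4 Proof of Theorem 3

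Put $\tau=a\sqrt N$ and $t_L=\sqrt{2\log L}$. We use two consequences of the Mills ratio bounds. For each fixed $C'$ and standard normal $Z$,
$$\bar\Phi(t+h)\asymp\bar\Phi(t)\ \text{ if }|h|\le\frac{C'}{1+t_+},\qquad\mathbb E(Z-t\mid Z>t)\lesssim\frac{1+t_-}{1+t_+}.\tag{11}$$

If $t\ge t_L$, then $L\bar\Phi(t)\le1$ and $\kappa\bar\Phi(t)\le1$. The terms of (5) containing $\bar\Phi(t)$ are then dominated by the other terms. The same is true when $L$ is bounded, since $\kappa\le3L$.

**Lower bound.** It suffices to obtain each term separately. We first treat the terms without $\bar\Phi(t)$.

- The two-point argument of Lemma S4(i), applied to $\zeta_0\in\{0,n^{-1/2}\}$, gives $c/n$.
- Let $\alpha^*$ equal $a$ on the first $q$ features and zero elsewhere. The prior in the proof of Theorem 2, with ranks $q-s_1+1,\dots,q$, gives $c\min\{1,s_1\log(eq/s_1)/n\}$.
- The same prior with $\alpha^*=0$ and ranks $p-s_2+1,\dots,p$ gives $c\min\{1,s_2\log(ep/s_2)/n\}$.
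- Take $\delta=0$, $\rho=\bar\rho$ and independent uniform $\alpha_j^*\in\{a,a+1/(2\sqrt N)\}$ for $j\le q$, with the other entries zero. Lemma S4(i) gives $c\bar\rho^2q/N$.

For the remaining terms we may assume that $t\le t_L$ and that $L$ exceeds a large universal constant. Take disjoint blocks of size $b=\lfloor p/q\rfloor\ge e^{L-2}$. We claim that
$$nA^2\le\kappa/6\quad\Longrightarrow\quad\text{the risk in one block is at least }cA^2\bar\Phi(t).\tag{12}$$

Apply Lemma S4(ii) with $\xi=L-\kappa/3\ge0$. The subtracted term is at most $e^{6-\kappa/4}$. Moreover,
$$\frac\xi\tau-\frac\tau2=\frac{-t(\tau+\sqrt{2L})-2\kappa/3}{2\tau}\ge-t_+-\frac1{1+t_+}.$$
For $t\ge0$, this follows from $\tau\ge\sqrt{2L}$. For $t\le-1$, the numerator is at least $|t|\sqrt L(\sqrt2-4/3)\ge0$. For $-1<t<0$, use $\kappa\le2\sqrt L$ and $\tau\ge\sqrt L$.

By (11), the positive term is at least $c\bar\Phi(t)$. Since $\kappa\ge\sqrt L/(1+t_L)$ and $\bar\Phi(t)\ge\bar\Phi(t_L)\ge cL^{-2}$, the subtracted term is negligible for large $L$. This proves (12).

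Now take $\rho=0$ and $s_1$ blocks. In each block choose one uniform position, and there set $\alpha_j^*=a$ and $\delta_j=A$, where $A^2=\min\{\kappa/(6n),1/s_1\}$. Then (12) gives the second term of (5).

Finally take $\delta=0$, $\rho=\bar\rho$ and $q$ blocks. At one uniform position in each block, set
$$\alpha_j^*=a':=(\sqrt{2L}+t_+)/\sqrt N\ge a.$$
Since $a'^2\le8L/N$, we have $\|\alpha^*\|_2\le1$. The amplitude $A=\bar\rho a'$ satisfies $nA^2\le1$. So (12) applies with $a'$ and $t_+$ in place of $a$ and $t$. It gives $c\bar\rho^2qL\bar\Phi(t)/N$.

**Upper bound.** The classes $\Theta_a$ decrease in $a$, so we may assume $t\le t_L$.

Let $\check\alpha$ be the least squares estimate without intercept from the $N-n$ unlabeled observations, and let $\mathbf X$ be their design matrix. For a unit vector $u$, the Wishart law gives $1/\{u^\top(\mathbf X^\top\mathbf X)^{-1}u\}\sim\chi^2_{N-n-p+1}$. By the Cramér–Wold device, we can represent the law of $\check\alpha$ as
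$$\sqrt N\check\alpha=\sqrt N\alpha^*+\sigma Z,\qquad Z\sim N(0,I_p),\qquad N/\sigma^2\sim\chi^2_{N-n-p+1},$$
with $Z$ and $\sigma$ independent.

The bound $\Pr(\chi^2_d\le d-2\sqrt{dz})\le e^{-z}$ (Laurent and Massart, 2000) gives
$$\Pr(\sigma>1+1/L)\le e^{-N/(256L^2)}\le e^{-\sqrt n/32}\le C/n.$$
By (10), this event contributes $O(1/n)$ to the risk. From now on we condition on a value $\sigma\le1+1/L$.

*Direction.* Let $\mu_0^2=2L+\log L$. If $\alpha_j^*=0$, then
$$N\,\mathbb E\hat\alpha_j^2\le4\,\mathbb E Z_j^21\{|Z_j|>\mu_0\}\le Ce^{-L}\le Cq/p.$$
If $\alpha_j^*\ne0$, then
$$\sqrt N|\hat\alpha_j-\alpha_j^*|\le\sigma|Z_j|+\mu1\{\hat\alpha_j=0\}.$$
Put $h=\mu-\sqrt{2L}$, so that $0\le h\le C(1+\log L)/\sqrt L$. Then
$$\Pr(\hat\alpha_j=0)\le\bar\Phi\{(t-h)/\sigma\}\le C\bar\Phi(t).$$
Indeed, if $t<h$, then $\bar\Phi(t)\ge c$. If $h\le t\le t_L$, then $(t-h)/\sigma\ge t-h-t/L$, and (11) applies. Therefore
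$$\mathbb E\|\hat\alpha-\alpha^*\|_2^2\le C(q/N)\{1+L\bar\Phi(t)\}.\tag{13}$$

*Ranks.* Fix $j\in\operatorname{supp}(\alpha^*)$ and put $y_j=\sqrt N|\check\alpha_j|/\sigma$. The rank $r_j$ is at most $q$ plus the number of $i\notin\operatorname{supp}(\alpha^*)$ with $|Z_i|\ge y_j$. Given $Z_j$, that number has mean at most $pe^{-y_j^2/2}\le qe^{L-y_j^2/2}$. Jensen's inequality gives
$$\mathbb E\{\log_+(r_j/q)\mid Z_j\}\le1+(L-y_j^2/2)_+\le1+\sqrt{2L}\,(\sqrt{2L}-y_j)_+.$$
Let $Z_j'=-\operatorname{sign}(\alpha_j^*)Z_j$ and $t'=t-\tau/L$. Since $y_j\ge\tau(1-1/L)-Z_j'$, we obtain
$$\mathbb E\{\log_+(r_j/q)\mid Z_j\}\le1+c_j,\qquad c_j:=\sqrt{2L}\,(Z_j'-t')_+.\tag{14}$$

*Choice of the oracle.* Let $T_1=\operatorname{supp}(\delta)\cap\operatorname{supp}(\alpha^*)$. Form $T$ from $\operatorname{supp}(\delta)$ by deleting those $j\in T_1$ with $n\delta_j^2\le c_j$. Since $\hat\Xi$ is an infimum, we may evaluate it at this random choice. Use $\theta=(\delta_T,\rho,\gamma_0,\zeta_0)$ and $k=\max(1,s_1+s_2)$. Then
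$$\mathcal E(\vartheta_\theta)\le\tfrac14\big(\bar\rho^2\|\hat\alpha-\alpha^*\|_2^2+\|\delta_{T^c}\|_2^2\big),$$
$$n\Gamma(\delta_T,T,k)\le1+s_1\log(eq/s_1)+s_2\log(ep/s_2)+\sum_{j\in T\cap T_1}\log_+(r_j/q).$$
Whether $j\in T_1$ is retained depends only on $Z_j$. Hence (14) gives
$$\mathbb E\Big\{\|\delta_{T^c}\|_2^2+\frac1n\sum_{j\in T\cap T_1}\log_+\frac{r_j}q\Big\}\le\frac{s_1}n+\sum_{j\in T_1}\mathbb E\min(\delta_j^2,c_j/n).$$
We have $0\le t-t'\le C/\sqrt L\le C'/(1+t_+)$. Conditioning on $\{Z_j'>t'\}$ and using Jensen's inequality and (11),
$$\mathbb E\min(\delta_j^2,c_j/n)\le C\bar\Phi(t)\min(\delta_j^2,\kappa/n).$$
Since $\|\delta\|_2\le1$, the sum over $T_1$ is at most $C\bar\Phi(t)\min(1,s_1\kappa/n)$. Combining this with (13) and (10) proves the upper bound in (5). ∎
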